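\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}

\title{A short proof of the extreme-value limit theorems for smallest enclosing balls of spherically symmetric samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_n$ be the circumradius of $n$ independent observations from a spherically symmetric distribution on $\R^d$, $d\ge2$. Henze and Klatt showed that, for radial tails of Gumbel, Fr\'echet or Weibull type, the normalized radius converges in distribution to a functional of a Poisson process. We prove their three theorems by one short argument. The sample is sorted by decreasing norm and realized with the same directions for every $n$. Convergence then holds almost surely and follows from the triangle inequality, the Cauchy--Schwarz inequality and compactness. No weak convergence theory for point processes or random functions is used. We also compute the planar Gumbel limit law without Daniels' formula for Gaussian samples.
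\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent copies of a spherically symmetric random vector $X=\rho U$ in $\R^d$, $d\ge2$. Thus $\rho\ge0$ is independent of $U$, and $U$ follows the uniform law $\sigma$ on the unit sphere $\Sd$. The smallest ball that contains the first $n$ observations has radius
\[
R_n=\min_{c\in\R^d}\max_{1\le j\le n}\|X_j-c\|,
\]
and we write $C_n$ for its centre. We are concerned with the limit law of $R_n$.

Daniels \cite{dan} found the exact distribution of $R_n$ for planar Gaussian samples. The general limit theorems are due to Henze and Klatt \cite{hk}, whose Theorems~3.6, 4.2 and~5.9 cover radial tails of Gumbel, Fr\'echet and Weibull type. Related Poisson limits had been obtained for convex hulls of heavy-tailed planar samples \cite{dmr} and for intersections of balls with uniformly distributed centres \cite{kmm,rs}.

In \cite{hk}, each regime has its own proof. It starts from vague convergence of a point process, shows that a truncated functional is continuous, and removes the truncations by the converging-together theorem. Eleven lemmas are used in all. Henze \cite{he} then proved joint convergence of radius and centre, again regime by regime. His Gumbel proof shortens the localization of the centre by means of convexity. It retains the point-process convergence, the truncation to strips and the converging-together theorem, now in a space of continuous functions.

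The proof below dispenses with these steps and treats the three regimes at once. It rests on two observations. First, if the points are listed by decreasing norm, then the $k$th point can be given the same direction for all $n$, while its normalized norm converges almost surely. Second, for a given trial centre, one point in an almost opposite direction is, up to a small error, at least as far away as all later points of the list. The limit theorem thus reduces to a deterministic lemma in which only finitely many points matter at a time.

Several ingredients are borrowed. The realization of the sample is the device of LePage, Woodroofe and Zinn \cite{lwz} from the theory of stable limits. The elementary bounds \eqref{eq:bounds} occur, for the Weibull case, in Lemma~5.3 of \cite{hk}, and a covering by caps is used to bound the centre in Lemmas~3.4 and~5.4 there. Bounding a minimum from above at a fixed point and from below along minimizers is the usual pattern of epi-convergence \cite[Chapter~7]{rw}. No result from these sources is assumed.

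Section~\ref{sec:rep} states the tail condition and constructs the realization. Section~\ref{sec:limit} contains the deterministic lemma and the limit theorem. Sections~\ref{sec:gumbel} and~\ref{sec:fw} read off the three theorems of \cite{hk}, and the former also evaluates the planar Gumbel limit. We write $x\cdot y$ for the inner product and $\vertk$ for convergence in distribution, and we identify a simple point process with its set of points.

\section{A Poisson representation of the sample}\label{sec:rep}

Our standing assumption is that, for some constants $a_n\in\R$ and $b_n>0$,
\begin{equation}\label{eq:tail}
n\,\PP(\rho>a_n+b_ns)\to\Lambda(s),\qquad s>\ell,
\end{equation}
in one of the following three cases, where $\alpha,C>0$:
\[
\begin{array}{lll}
\text{Gumbel:}&\ell=-\infty,&\Lambda(s)=\E^{-s};\\[2pt]
\text{Fr\'echet:}&\ell=0,&\Lambda(s)=s^{-\alpha},\quad\text{and } a_n=0;\\[2pt]
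\text{Weibull:}&\ell=-\infty,&\Lambda(s)=C\max(-s,0)^{\alpha}.
\end{array}
\]
Absolute continuity of $X$ is not required.

Put $\tau_n:=a_n/b_n$. In the Fr\'echet case $\tau_n=0$. In the other two cases $\tau_n\to\infty$, because $\tau_n<M$ implies $n\PP(\rho>a_n-Mb_n)=n$, and by \eqref{eq:tail} this holds for only finitely many $n$ when $M$ is fixed.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process on $(0,\infty)$. Independently of these, let $U_1,U_2,\ldots$ be i.i.d.\ with law $\sigma$. Let $S_k>\ell$ be the unique solution of $\Lambda(S_k)=\Gamma_k$, so that $S_k\downarrow\ell$. By the mapping and marking theorems \cite[Chapter~5]{lp},
\[
N:=\{(S_k,U_k):k\ge1\}
\]
is a Poisson process on $(\ell,\infty)\times\Sd$ whose intensity measure $\nu$ is given by
\begin{equation}\label{eq:nu}
\nu\bigl((s,\infty)\times A\bigr)=\Lambda(s)\,\sigma(A).
\end{equation}
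We build the sample from the same variables. With $Q(p):=\inf\{r\ge0:\PP(\rho>r)\le p\}$ for $0<p<1$, define
\[
S_{nk}:=\frac{Q(\Gamma_k/\Gamma_{n+1})-a_n}{b_n},\qquad 1\le k\le n.
\]
Since $Q$ is nonincreasing and nonnegative, $S_{n1}\ge\cdots\ge S_{nn}\ge-\tau_n$.

\begin{proposition}\label{prop:rep}
For each $n$, the points $b_n(\tau_n+S_{nk})U_k$, $1\le k\le n$, are jointly distributed as $X_1,\ldots,X_n$ listed by decreasing norm, with ties broken by index. Under \eqref{eq:tail}, almost surely $S_{nk}\to S_k$ as $n\to\infty$ for every $k$.
\end{proposition}

\begin{proof}
Right-continuity of the tail gives
\begin{equation}\label{eq:quantile}
Q(p)>r\iff p<\PP(\rho>r),\qquad r\in\R,
\end{equation}
so $Q$ maps the uniform law on $(0,1)$ to the law of $\rho$. The ratios $\Gamma_k/\Gamma_{n+1}$, $k\le n$, are distributed as the order statistics of $n$ independent uniform variables \cite[Section~13.6]{br}. Their images under $Q$ are therefore distributed as the sorted norms. The directions of the sample are i.i.d.\ and independent of the norms, and they remain so after a permutation that depends only on the norms. This proves the first claim.

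By \eqref{eq:quantile},
\[
S_{nk}>s\iff \frac{n}{\Gamma_{n+1}}\,\Gamma_k<n\,\PP(\rho>a_n+b_ns).
\]
On the almost sure event that $\Gamma_{n+1}/n\to1$, the two sides of the last inequality tend to $\Lambda(S_k)$ and $\Lambda(s)$. Hence it eventually holds if $\ell<s<S_k$, and it eventually fails if $s>S_k$.
\end{proof}

\section{The Poisson functional limit theorem}\label{sec:limit}

The next lemma is deterministic. Let $u_1,u_2,\ldots$ be dense in $\Sd$, and let either $\tau_n\to\infty$ or $\tau_n=0$ for all $n$. Let $s_{n1}\ge\cdots\ge s_{nn}\ge-\tau_n$ be numbers such that $s_{nk}\to s_k\in\R$ for each $k$. For $z\in\R^d$ put
\[
h_{nk}(z):=\|(\tau_n+s_{nk})u_k-z\|-\tau_n,\qquad
h_k(z):=\begin{cases}s_k-z\cdot u_k&\text{if }\tau_n\to\infty,\\ \|s_ku_k-z\|&\text{if }\tau_n=0.\end{cases}
\]

\begin{lemma}\label{lem:det}
Let $T_n$ be the minimum of $\max_{k\le n}h_{nk}$ over $\R^d$, attained at $z_n$, and let $H:=\sup_kh_k$. Then $H$ attains a finite minimum, and $T_n\to\min H$. Moreover, $(z_n)$ is bounded, and each of its accumulation points minimizes $H$.
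\end{lemma}

\begin{proof}
For a unit vector $u$,
\[
\|ru-z\|-r=\frac{\|z\|^2-2r\,z\cdot u}{\|ru-z\|+r}\to-z\cdot u\qquad\text{as }r\to\infty.
\]
Hence $h_{nk}\to h_k$ pointwise if $\tau_n\to\infty$, and the same is obvious if $\tau_n=0$. The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:bounds}
s_{nk}-z\cdot u_k\ \le\ h_{nk}(z)\ \le\ s_{nk}+\|z\|.
\end{equation}

\emph{Upper bound.} Fix $z$ and $\varepsilon>0$, and choose $j$ with $\|z\|\le-z\cdot u_j+\varepsilon$. For $j\le k\le n$, \eqref{eq:bounds} yields
\[
h_{nk}(z)\le s_{nj}+\|z\|\le h_{nj}(z)+\varepsilon .
\]
Thus $T_n\le\max_{k\le j}h_{nk}(z)+\varepsilon$ for $n\ge j$, and so $\limsup T_n\le H(z)+\varepsilon$. It follows that $\limsup T_n\le\inf H$.

\emph{Lower bound.} The open caps $\{v\in\Sd:-v\cdot u_k>1/2\}$ cover the sphere, so the first $m$ of them do, for some $m$. Using \eqref{eq:bounds} at $z_n$ and at $0$, we get
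\[
s_{nm}+\tfrac12\|z_n\|\le T_n\le s_{n1},\qquad n\ge m.
\]
Hence $(T_n,z_n)$ is bounded. Let $(T,z)$ be its limit along any convergent subsequence. For each $k$ and $n\ge k$, the triangle inequality gives $h_{nk}(z)\le T_n+\|z-z_n\|$, and therefore $h_k(z)\le T$. Together with the upper bound, this shows $H(z)\le T\le\inf H$. So $z$ minimizes $H$ and $T=\min H$, which proves all assertions.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:tail}, and let $N$ be a Poisson process with intensity measure \eqref{eq:nu}. Then
\[
\frac{R_n-a_n}{b_n}\vertk\Phi(N):=
\begin{cases}
\displaystyle\inf_{z\in\R^d}\sup_{(s,u)\in N}(s-z\cdot u)&\text{in the Gumbel and Weibull cases},\\[10pt]
\displaystyle\inf_{z\in\R^d}\sup_{(s,u)\in N}\|su-z\|&\text{in the Fr\'echet case}.
\end{cases}
\]
Almost surely, the infimum is finite and attained.
\end{theorem}

\begin{proof}
Realize the sample as in Proposition~\ref{prop:rep}, which leaves the law of each $R_n$ unchanged. Almost surely $(U_k)$ is dense in $\Sd$, so Lemma~\ref{lem:det} applies with $u_k=U_k$, $s_{nk}=S_{nk}$ and $s_k=S_k$. Substituting $c=b_nz$ in the definition of $R_n$ gives $(R_n-a_n)/b_n=T_n$. This converges to $\min H=\Phi(N)$ almost surely, and hence in distribution.
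\end{proof}

\begin{remark}\label{rem:centre}
The joint limit of radius and centre found by Henze \cite{he} follows as well. Since $C_n/b_n=z_n$, Lemma~\ref{lem:det} gives
\[
\Bigl(\frac{R_n-a_n}{b_n},\frac{C_n}{b_n}\Bigr)\vertk(\min H,\operatorname{argmin}H),
\]
provided that the minimizer of $H$ is almost surely unique. To check this, suppose that $z\ne z'$ are minimizers, and let $w$ be their midpoint.

In the Fr\'echet case the parallelogram law gives $H(w)^2\le\Phi(N)^2-\|z-z'\|^2/4$, which is impossible. In the other cases we use general position, as in \cite[Lemma~3.1]{he}. The functions $h_k$ are affine, so $h_k(w)\le\Phi(N)$, and equality forces $U_k\perp z-z'$. Almost surely any $d$ of the $U_k$ are linearly independent. Hence equality holds for at most $d-1$ indices, and some vector $v$ satisfies $v\cdot U_k=1$ for all of them. Since $S_k\to-\infty$, the remaining values $h_k(w)$ are bounded away from $\Phi(N)$. Thus $H(w+\varepsilon v)<\Phi(N)$ for small $\varepsilon>0$, again a contradiction.
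\end{remark}

\section{The Gumbel case}\label{sec:gumbel}

For $\Lambda(s)=\E^{-s}$ we have $\nu(\D s,\D u)=\E^{-s}\,\D s\,\sigma(\D u)$, and Theorem~\ref{thm:main} is Theorem~3.6 of \cite{hk}.

For $d=2$, the law of $\Phi(N)$ is identified in \cite{hk,he} by comparison with Daniels' finite-sample results. As a complement, we compute it directly. We detect a convex set by its tangent point, a familiar device in stochastic geometry. The expected number of such points comes from the Mecke formula \cite[Section~4.2]{lp}: for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\mathbb E\sum_{x,y\in N,\ x\ne y}f(x,y,N\setminus\{x,y\})=\iint\mathbb E f(x,y,N)\,\nu(\D x)\,\nu(\D y).
\end{equation}

\begin{proposition}\label{prop:planar}
In the Gumbel case with $d=2$,
\[
\PP(\Phi(N)\le t)=(1+\E^{-t})\exp(-\E^{-t}),\qquad t\in\R.
\]
\end{proposition}

\begin{proof}
Put $\lambda:=\E^{-t}$, $v(\phi):=(\cos\phi,\sin\phi)$ and $I(r):=(2\pi)^{-1}\int_0^{2\pi}\E^{r\sin\theta}\,\D\theta$. Since the infimum defining $\Phi(N)$ is attained, $\Phi(N)\le t$ means that
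\[
K:=\bigcap_{(s,u)\in N}\{z\in\R^2:z\cdot u\ge s-t\}
\]
is nonempty. For fixed $z$,
\begin{equation}\label{eq:void}
\PP(z\in K)=\exp\bigl(-\nu\{(s,u):s>t+z\cdot u\}\bigr)=\E^{-\lambda I(\|z\|)}.
\end{equation}

The following statements hold almost surely. The set $K$ is bounded, because the $U_k$ are dense. Every disc lies inside all but finitely many of the half-planes, because $S_k\to-\infty$. Among the boundary lines, none passes through $0$, no two are parallel and no three are concurrent, because finitely many $(S_k,U_k)$ have a joint density. So $K$ is empty or a convex polygon with interior points.

Call a vertex $z$ of $K$ \emph{tangent} if $K$ lies in the closed half-plane to the left of the line directed from $0$ to $z$. Let $V$ be the number of tangent vertices. If $0\in K$, then $0$ is an interior point and $V=0$. If $0\notin K\ne\emptyset$, then $K$ is seen from $0$ under an angle less than $\pi$. The right-hand side of this angle touches $K$ in a single vertex, and $V=1$. Therefore
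\[
\PP(K\ne\emptyset)=\PP(0\in K)+\mathbb EV=\E^{-\lambda}+\mathbb EV.
\]

Let the lines of $(s,u),(s',u')\in N$ meet at $z=rv(\phi)$, $r>0$. Then $z$ is a tangent vertex exactly when it lies in all other half-planes and $v(\phi+\pi/2)$ is a positive combination of $u$ and $u'$. The second condition says that, for exactly one ordering of the pair,
\[
u=v(\phi+\pi/2+\theta),\qquad u'=v(\phi+\pi/2-\theta'),
\]
where $(\theta,\theta')$ lies in the triangle $\Delta:=\{\theta>0,\ \theta'>0,\ \theta+\theta'<\pi\}$. In that case
\[
s=t+z\cdot u=t-r\sin\theta,\qquad s'=t+z\cdot u'=t+r\sin\theta'.
\]
For fixed $u,u'$ we have $\D s\,\D s'=|\det(u,u')|\,\D z=\sin(\theta+\theta')\,r\,\D r\,\D\phi$. For fixed $z$ we have $\sigma(\D u)\sigma(\D u')=(2\pi)^{-2}\,\D\theta\,\D\theta'$. Applying \eqref{eq:mecke} and \eqref{eq:void} and integrating out $\phi$, we obtain
\[
\mathbb EV=\frac{\lambda^2}{2\pi}\int_0^\infty J(r)\,\E^{-\lambda I(r)}\,\D r,\qquad
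J(r):=\iint_\Delta r\sin(\theta+\theta')\,\E^{r\sin\theta-r\sin\theta'}\,\D\theta\,\D\theta'.
\]
Write $\sin(\theta+\theta')=\sin\theta\cos\theta'+\cos\theta\sin\theta'$. Integrating the first term over $\theta'\in(0,\pi-\theta)$ and the second over $\theta\in(0,\pi-\theta')$ gives
\[
J(r)=\int_0^\pi\sin\theta\,(\E^{r\sin\theta}-1)\,\D\theta+\int_0^\pi\sin\theta'\,(1-\E^{-r\sin\theta'})\,\D\theta'=2\pi I'(r).
\]
Since $I(0)=1$ and $I(r)\to\infty$, it follows that $\mathbb EV=\lambda\E^{-\lambda}$.
\end{proof}

\begin{remark}
For the planar standard normal law, $\PP(\rho>r)=\E^{-r^2/2}$ for $r\ge0$. So \eqref{eq:tail} holds with $\Lambda(s)=\E^{-s}$ and $a_n=1/b_n=\sqrt{2\log n}$. Theorem~\ref{thm:main} and Proposition~\ref{prop:planar} thus also give Theorem~2.1 of \cite{hk}.
\end{remark}

\section{The Fr\'echet and Weibull cases}\label{sec:fw}

It remains to put Theorem~\ref{thm:main} into the form of Theorems~4.2 and~5.9 of \cite{hk}.

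\begin{corollary}
Let $\overline F(r):=\PP(\rho>r)$ be regularly varying at infinity with index $-\alpha<0$, and put $c_n:=\inf\{r>0:\overline F(r)\le1/n\}$. Let $\{P_k:k\ge1\}$ be a Poisson process on $\R^d\setminus\{0\}$ whose intensity measure gives mass $r^{-\alpha}\sigma(A)$ to $\{x:\|x\|>r,\ x/\|x\|\in A\}$. Then
\[
c_n^{-1}R_n\vertk\inf_{z\in\R^d}\sup_{k\ge1}\|P_k-z\|.
\]
\end{corollary}

\begin{proof}
We have $c_n\to\infty$, and $\overline F(c_n)\le1/n<\overline F(qc_n)$ for $0<q<1$ and large $n$. Regular variation gives $n\overline F(c_n)\to1$ on letting $q\uparrow1$, and then $n\overline F(c_ns)\to s^{-\alpha}$ for $s>0$. Apply Theorem~\ref{thm:main} with $a_n=0$, $b_n=c_n$ and $P_k=S_kU_k$.
\end{proof}

\begin{corollary}
Let $\rho\le1$ almost surely and $\PP(\rho>1-s)\sim Cs^{\beta+1}$ as $s\downarrow0$, where $C>0$ and $\beta>-1$. Let $N'$ be a Poisson process on $\Sd\times[0,\infty)$ with intensity measure $C(\beta+1)t^\beta\,\sigma(\D u)\,\D t$. Then
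\[
n^{1/(\beta+1)}(1-R_n)\vertk\sup_{z\in\R^d}\inf_{(u,t)\in N'}(t+z\cdot u).
\]
\end{corollary}

\begin{proof}
The Weibull case of \eqref{eq:tail} holds with $\alpha=\beta+1$, $a_n=1$ and $b_n=n^{-1/\alpha}$. The process $N'=\{(U_k,-S_k):k\ge1\}$ has the stated intensity, and the right-hand side equals $-\Phi(N)$.
\end{proof}

\section{Further directions}

The proof of Theorem~\ref{thm:main} uses the uniformity of $U$ only to ensure that $(U_k)$ is dense. The theorem therefore holds for every angular law $\sigma$ with full support, provided that $U$ is independent of $\rho$. This settles a part of item~(5) in Section~8 of \cite{hk}. Independence is what allows the directions to be held fixed as $n$ varies. Models in which the direction depends on the norm, such as uniform samples from general convex bodies, are not covered.

\end{document}
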